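# The Largest Degrees of a Random Interval Graph: Null Distributions Free of the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent test of randomness pairs $2n$ observations into $n$ intervals and compares the degrees of their intersection graph with Scheinerman's limit law. That law is flat on its upper half, so the mean number of vertices of each large degree hardly depends on $n$. We ask whether the same holds for the joint distribution of these numbers, and whether their law can be computed. We show that the top quarter of the degree range has one joint distribution for all sample sizes, up to an exponentially small error, and that one quarter is the exact threshold. We then determine the limit law of the number of vertices of degree at least $n-k$, for every $k$. This gives the complete limit law of the maximum degree $\Delta_n$, whose first term is the probability $2/3$ of Justicz, Scheinerman and Winkler. The second term is $2\pi/15-44/225$, and the tail is asymptotic to $Cz_0^{-k}$ with explicit constants $C\approx1.029$ and $z_0\approx3.0448$.

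## 1 Introduction

A test of randomness is easiest to use when its null distribution is known and does not depend on the law of the observations. Graphs built from the relative order of the data have the second property automatically. The first is harder to obtain, because the vertices of such a graph interact.

Gehlot and Laha (2025) base their tests on the random interval graph (RIG) of Scheinerman (1988). Their main test measures the distance between the empirical degree distribution and its limit, and its critical values are simulated for each sample size. They note that the limiting degree density is constant on its upper half, and they choose their distance to compensate for this.

Consider what this flat part says. The constant is $\pi/2$, so about $\pi/2$ vertices should have each of the degrees $n-1,n-2,\dots$, whatever the number $n$ of vertices. If these counts were Poisson, the degree $n-1$ would be absent with probability $e^{-\pi/2}\approx0.208$. Justicz, Scheinerman and Winkler (1990) proved that the true probability is $1/3$ for every $n\ge2$. Thus the first count is not Poisson, although its law is essentially free of $n$.

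This example raises two questions. First, how far down the degree range is the joint distribution free of the sample size? Second, what is the distribution?

The literature covers the two ends of this problem. Scheinerman (1988) showed that $n-\Delta_n$ is bounded in probability, where $\Delta_n$ is the maximum degree. Justicz et al. (1990) found the law of the number of vertices of degree $n-1$, and Iliopoulos (2015) gives an exposition of both papers. On the macroscopic scale, Diaconis, Holmes and Janson (2013) recover the limiting degree distribution from graph limits. Exact degree formulas also exist for the horizontal visibility graph of a random series (Luque et al., 2009). For the RIG, we know of no earlier evaluation even of $\lim P(\Delta_n=n-2)$.

In this paper we answer both questions. Let $S_{n,k}$ be the number of vertices of degree at least $n-k$.

- There is a single random sequence $S_1,S_2,\dots$ such that $(S_{n,k})_{k\le tn}$ is exponentially close to $(S_k)_{k\le tn}$ in total variation for every $t<1/4$. For $t>1/4$ the distance does not tend to zero, although the flat part extends to $t=1/2$ (Theorems 2.3 and 2.4).
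- One elementary integral gives the laws of all the $S_k$, and all their moments have a closed form (Theorems 3.1 and 3.2).
- The limit law of $n-\Delta_n$ is explicit and has an asymptotically geometric tail, with ratio about $0.3284$ (Theorem 3.3).

Section 2 introduces the RIG and answers the first question. Section 3 answers the second and derives two tests. Section 4 compares the results with exact counts, and Section 5 concludes.

## 2 Random Interval Graphs

Let $Y_1,\dots,Y_{2n}$ be independent observations from one continuous distribution, and let $I_j$ be the interval with endpoints $Y_{2j-1}$ and $Y_{2j}$. The RIG $G_n$ has these intervals as vertices, and two of them are adjacent when they intersect. Only the order of the observations matters. We may therefore take them uniform on $[0,1]$, or replace the intervals by a uniformly random pairing of $\{1,\dots,2n\}$.

The *co-degree* of an interval is the number of intervals that it misses. Thus $S_{n,k}$ counts the intervals of co-degree less than $k$. In terms of the empirical degree distribution $\hat F_n$ used by Gehlot and Laha,

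$$\hat F_n\Big(\frac{n-k-1}{n}\Big)=1-\frac{S_{n,k}}{n}.$$

We recall two known results for comparison. Our proofs use neither.

**Theorem 2.1** (Scheinerman 1988). *The degree $d$ of a given vertex satisfies $P(d\le xn)\to1-(1-x)\pi/2$ for $1/2\le x\le1$.*

**Theorem 2.2** (Justicz, Scheinerman and Winkler 1990). *For $1\le j<n$, we have $P(S_{n,1}\ge j)=2^j/\binom{2j+1}{j}$.*

We now define the limiting sequence. Let $U_1<U_2<\cdots$ and $V_1<V_2<\cdots$ be Poisson processes on $(0,\infty)$ with intensity $2u\,du$. Let $\Pi$ be a Poisson process on $(0,\infty)^2$ with intensity $2$, and take the three processes independent. Define $S_k$ as the number of points $(u,v)\in\Pi$ with

$$\#\{i:U_i<u\}+\#\{j:V_j<v\}<k.$$

This condition describes the region under a staircase. With $U_0=0$, its area is

$$A_k=\sum_{i=1}^k(U_i-U_{i-1})\,V_{k+1-i}.\tag{1}$$

Call an interval of $G_n$ *low* if both its endpoints are among the $n$ smallest observations, and *high* if both are among the $n$ largest. There are equally many low and high intervals. Let $M_n$ be their common number.

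**Theorem 2.3.** *The graphs $G_1,G_2,\dots$ and the sequence $(S_k)$ can be defined on one probability space so that, almost surely,*

$$S_{n,k}=S_k\qquad\text{whenever }k\le M_n.$$

*Consequently, the total variation distance between $(S_{n,1},\dots,S_{n,k})$ and $(S_1,\dots,S_k)$ is at most*

$$\varepsilon_{n,k}:=P(M_n<k)=\binom{2n}{n}^{-1}\sum_{0\le j<k,\ j\le n/2}\frac{n!\,2^{n-2j}}{j!^2\,(n-2j)!}.\tag{2}$$

*This bound is nonincreasing in $n$. For $k\le n/4$ it satisfies*

$$\varepsilon_{n,k}\le n^2e^{-nJ(k/n)},\qquad J(t)=(1+2t)\log2+2t\log t+(1-2t)\log(1-2t),\tag{3}$$

*where $J$ decreases strictly on $[0,1/4]$ to $J(1/4)=0$.*

Justicz et al. expose a random pairing from the centre outwards. We reverse their idea and grow the pairing at its centre. Bollobás and Riordan (2004) use a similar insertion at one end of a pairing.

*Proof.* The $n$ smallest observations form a uniformly random $n$-subset of the $2n$ observations. We have $M_n=j$ when this subset contains both endpoints of $j$ intervals, no endpoint of $j$ others, and one endpoint of each of the rest. This gives the formula in (2).

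To obtain (3), bound the multinomial coefficient by $t^{-2j}(1-2t)^{-(n-2j)}$ with $t=j/n$. Then use $\binom{2n}{n}\ge4^n/(2n+1)$ and $J'(t)=2\log\frac{2t}{1-2t}$.

*The coupling.* Given a pairing of $\{1,\dots,2n\}$, choose $x$ uniformly from $\{1,\dots,2n+2\}\setminus\{n+1\}$. Pair $x$ with $n+1$ to form a new interval $I^*$, and place the old pairing on the remaining points, preserving order. Each pairing of $\{1,\dots,2n+2\}$ arises in exactly one way, so uniformity is preserved. There are two cases.

- Suppose $x>n+1$. The new point $n+1$ lies between the old points $n$ and $n+1$. All old low intervals miss $I^*$ and remain low. An old interval that misses $I^*$ does not contain the new point $n+1$, so it was low or high. Its old co-degree was therefore at least $M_n$.
- Suppose $x<n+1$. The new point $n+1$ lies immediately before the old point $n$. All old high intervals miss $I^*$ and remain high. An old interval that misses $I^*$ either ends before the old point $n$ or begins at or after it. It misses all old high intervals in the first case and all old low intervals in the second. Again its old co-degree was at least $M_n$.

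In both cases $M_{n+1}\ge M_n$, the new interval has co-degree at least $M_n$, and no co-degree below $M_n$ changes. Hence $S_{n,k}$ is constant in $n$ from the first time that $M_n\ge k$. By (3), this time is almost surely finite. It remains to show that the final values have the law of $(S_k)$.

*The limit.* Fix $k$ and $K>0$, and take uniform observations. Consider the three classes of intervals $[a,b]$ defined by

$$\sqrt n\,b\le K,\qquad \sqrt n\,(1-a)\le K,\qquad \sqrt n\max(a,1-b)\le K.$$

For large $n$ these classes are disjoint, with probabilities $K^2/n$, $K^2/n$ and $2K^2/n$. Record their members by $\sqrt n\,b$, $\sqrt n\,(1-a)$ and $\sqrt n\,(a,1-b)$, respectively. By Poisson approximation of the multinomial counts, the three point processes converge jointly in total variation to the restrictions of $U$, $V$ and $\Pi$ to $(0,K]$, $(0,K]$ and $(0,K]^2$.

Suppose the first two classes each have at least $k$ members. An interval outside the third class misses all members of one of them, so its co-degree is at least $k$. An interval in the third class, recorded as $(u,v)$, misses exactly the members of the first class recorded below $u$ and those of the second recorded below $v$. This is the rule that defines $S_1,\dots,S_k$. Letting $n\to\infty$ and then $K\to\infty$ identifies the limit. ∎

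The next theorem shows that the threshold $1/4$ cannot be improved by another coupling. Its proof is a standard linearization of an empirical distribution function. Delmas, Dhersin and Sciauveau (2021) prove a central limit theorem of this kind for smooth graphons.

**Theorem 2.4.** *For every $t>1/4$, the total variation distance between $(S_{n,k})_{k\le tn}$ and $(S_k)_{k\le tn}$ is bounded away from zero as $n\to\infty$. Moreover,*

$$\frac{S_k-\pi k/2}{\sqrt k}\ \Rightarrow\ N(0,\kappa),\qquad \kappa=\frac{\pi^2}4+\frac\pi2-1.$$

*Proof.* Fix $0<t<1/2$ and put $k=\lfloor tn\rfloor$. Represent $[a,b]$ by $\zeta=(u,v)=(a,1-b)$. Its law $\mu$ has density $2$ on the triangle $u,v\ge0$, $u+v\le1$. Let $\mu_n$ be the empirical measure and put $\mathbb G_n=\sqrt n(\mu_n-\mu)$. The set $D_\zeta$ of intervals that miss $\zeta$ has $\mu(D_\zeta)=|\zeta|^2$. Therefore

$$S_{n,k}=n\,\mu_n\big\{\zeta:\ |\zeta|^2+n^{-1/2}\mathbb G_n(D_\zeta)<k/n\big\}.\tag{4}$$

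The sets $D_\zeta$ and the circular sectors centred at the origin form Vapnik–Chervonenkis classes. On these classes $\mathbb G_n$ is uniformly bounded in probability and asymptotically equicontinuous (van der Vaart and Wellner, 1996, Sections 2.5–2.6).

Cut the quadrant into $L$ cones of equal angle. In the $l$th cone choose $\zeta_l$ with $|\zeta_l|^2=t$, and let $B_l(s)$ be the part of that cone where $|\zeta|^2<s$. Fix $\eta>0$, and take $L$ and then $n$ large. With probability at least $1-\eta$, for every $l$, the part of the set in (4) within the $l$th cone lies between the two sectors

$$B_l\big(k/n-n^{-1/2}(\mathbb G_n(D_{\zeta_l})\pm\eta)\big).$$

Here we use equicontinuity near the circle $|\zeta|^2=t$ and boundedness away from it. For $s=t+o_P(1)$, equicontinuity also gives

$$\mu_n(B_l(s))=\frac{\pi s}{2L}+n^{-1/2}\big(\mathbb G_n(B_l(t))+o_P(1)\big).$$

Sum over $l$ and let $\eta\to0$. The sum $\frac{\pi}{2L}\sum_l\mathbb G_n(D_{\zeta_l})$ becomes an integral over the angle, and we obtain

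$$\frac{S_{n,k}-\pi k/2}{\sqrt n}=\mathbb G_n(\psi)+o_P(1),\qquad \psi(u,v)=\mathbf 1_B(u,v)-g(u)-g(v),$$

where $B=\{|\zeta|^2<t\}$ and $g(u)=\arccos\min\{1,(1-u)/\sqrt t\}$.

Since $1-u$ has density $2x$ on $[0,1]$, we have $Eg(u)=\pi t/4$ and $Eg(u)^2=t(\pi^2/8-1/2)$. Thus $E\psi=0$, and the limit is normal with variance

$$E\psi^2=\kappa t-4E[\mathbf 1_B\,g(u)]+2E[g(u)g(v)].\tag{5}$$

For $t\le1/4$ the last two terms vanish, because $g(u)>0$ requires $u>1/2$. Taking $n=5k$ and applying Theorem 2.3 proves the limit theorem for $S_k$.

Now let $\sqrt t=1/2+\epsilon$ with $\epsilon>0$ small. The product $g(u)g(v)$ is $O(\epsilon)$ and is supported on a triangle of area $2\epsilon^2$. So the last term of (5) is $O(\epsilon^3)$. The part of $B$ with $1/2<u<1/2+\epsilon/2$ has area of order $\epsilon^{3/2}$, and $g(u)$ is of order $\epsilon^{1/2}$ there. Hence $E[\mathbf 1_B\,g(u)]\ge c\epsilon^2$ for a constant $c>0$.

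It follows that $E\psi^2<\kappa t$ for all $t$ slightly above $1/4$. For these $t$, the variables $S_{n,k}$ and $S_k$ have different normal limits under the same normalization. This proves the first assertion for these $t$, and adding coordinates cannot decrease total variation. ∎

## 3 Tests for Randomness

By Theorem 2.3, any test based on $S_{n,1},\dots,S_{n,k}$ can be calibrated with $(S_k)$, at the cost of an error of at most $\varepsilon_{n,k}$ in its size. We now compute the null distributions of two such tests.

### 3.1 RIG-Upper Degree Test

The first test uses $S_{n,k}$, or equivalently one value of the empirical degree distribution. Let $w(y)$ solve

$$w'=\lambda-\frac{zy}{w},\qquad w(0)=1,\tag{6}$$

and put $q(y)=y/w(y)$. For $\lambda\ge0$ and $0\le z<1$, the solution is positive on $[0,1]$, because $(w^2)'\ge-2zy$ while $w>0$.

The solution is elementary in parametric form. Let $\alpha+\beta=\lambda$ and $\alpha\beta=z$, and put

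$$f(s)=\frac{e^{\alpha s}-e^{\beta s}}{\alpha-\beta},$$

with the limiting value when $\alpha=\beta$. Then $f''=\lambda f'-zf$, $f(0)=0$ and $f'(0)=1$. Hence, as long as $f'$ stays positive,

$$w(f(s))=f'(s).\tag{7}$$

**Theorem 3.1.** *For $0\le\lambda\le1$ and $0\le z<1/2$,*

$$\sum_{k\ge1}z^{k-1}E(1-\lambda)^{S_k}=\int_0^1\frac{y\,q'(y)}{\sqrt{1-y^2}}\,dy.\tag{8}$$

*Proof.* Given $U$ and $V$, the variable $S_k$ is Poisson with mean $2A_k$. So $E(1-\lambda)^{S_k}=Ee^{-2\lambda A_k}$.

*Step 1: a recursion for the staircase.* For $u\ge0$ and $0\le v\le1$, define $R_1(u,v)=e^{-2\lambda u}$ and

$$R_{k+1}(u,v)=\int_0^u\!\!\int_v^1 4ab\,R_k(a,b)\,e^{-2\lambda(u-a)b}\,db\,da.\tag{9}$$

Unfolding the recursion gives

$$R_k(u,v)=\int\exp\Big(-2\lambda\sum_{i=1}^k(u_i-u_{i-1})v_{k+1-i}\Big)\prod_{i=1}^{k-1}4u_iv_i\,du_i\,dv_i,$$

where the integral is over $0=u_0<u_1<\dots<u_k=u$ and $v<v_1<\dots<v_k=1$.

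The vector $(U_1,\dots,U_k)$ has density $e^{-u_k^2}\prod_{i\le k}2u_i$, and the same holds for $V$. In the integral for $Ee^{-2\lambda A_k}$, fix $u_k$ and $v_k$. Multiply the horizontal coordinates by $v_k$ and divide the vertical ones by $v_k$. This preserves both the area (1) and the measure $\prod_{i<k}u_iv_i\,du_i\,dv_i$. Therefore

$$Ee^{-2\lambda A_k}=\int_0^\infty\!\!\int_0^\infty4uv\,e^{-u^2-v^2}R_k(uv,0)\,du\,dv.\tag{10}$$

*Step 2: a transport equation.* We have $0\le R_k\le u^{2k-2}/(k-1)!^2$. So $R=\sum_kz^{k-1}R_k$ is continuous and at most $e^{2\sqrt z\,u}$. For $\tau>2\sqrt z$, put

$$\Lambda(\tau,v)=\int_0^\infty e^{-\tau u}R(u,v)\,du.$$

Summing (9) and taking Laplace transforms gives

$$\Lambda(\tau,v)=\frac1{\tau+2\lambda}-4z\int_v^1\frac{b\,\partial_\tau\Lambda(\tau,b)}{\tau+2\lambda b}\,db.$$

The derivative $\partial_\tau\Lambda$ is continuous by dominated convergence. Hence $\Lambda$ is continuously differentiable, and

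$$\partial_v\Lambda=\frac{4zv}{\tau+2\lambda v}\,\partial_\tau\Lambda,\qquad\Lambda(\tau,1)=\frac1{\tau+2\lambda}.\tag{11}$$

Fix $0<y\le1$ and put $\tau(v)=2w(yv)/y-2\lambda v$. By (6),

$$\tau(0)=\frac2y,\qquad \tau'(v)=-\frac{4zv}{\tau+2\lambda v}.$$

While $\tau>0$ we have $(\tau^2)'\ge-8zv$, so $\tau^2\ge4-4z>4z$ on $[0,1]$. The curve therefore stays in the domain of $\Lambda$, and (11) shows that $\Lambda$ is constant along it. Comparing its two ends gives

$$\int_0^\infty e^{-2x/y}R(x,0)\,dx=\frac1{\tau(1)+2\lambda}=\frac{q(y)}2.$$

Differentiating in $y$, we obtain

$$\int_0^\infty4x\,e^{-2x/y}R(x,0)\,\frac{dx}y=y\,q'(y).\tag{12}$$

*Step 3: the ends of the staircase.* Multiply (10) by $z^{k-1}$ and sum over $k$. Let $\varphi$ be the polar angle of $(u,v)$, and put $x=uv$ and $y=\sin2\varphi$. Then $u^2+v^2=2x/y$ and $du\,dv=dx\,d\varphi/y$. By (12), the sum equals

$$\int_0^{\pi/2}\sin2\varphi\ q'(\sin2\varphi)\,d\varphi=\int_0^{\pi/2}\sin\theta\ q'(\sin\theta)\,d\theta,$$

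which is the right side of (8). ∎

The probabilities $P(S_k=j)$ follow by differentiating (8) at $\lambda=1$. Expanding at $\lambda=0$ gives the moments. Write $e_i$ for the $i$th elementary symmetric polynomial, and put

$$c_{N,j}=\frac{(N+1-2j)^2}{j(N+1-j)},\qquad1\le j\le N/2.$$

**Theorem 3.2.** *Let $k\ge1$, $r\ge0$ and $N=2k-2+r$. Then*

$$E\binom{S_k}{r}=\frac{\sqrt\pi\ \Gamma(\frac N2+1)}{\Gamma(\frac{N+1}2)}\ e_{k-1}\big(c_{N,1},\dots,c_{N,\lfloor N/2\rfloor}\big).$$

*In particular,*

$$ES_k=\frac{\pi k}2,\qquad E\binom{S_k}2=\sum_{j=1}^k\frac{j(2k+1-j)}{(2k+1-2j)^2}.$$

*Proof.* By (7), $1/w$ is the derivative of the inverse function of $f$. Its coefficient of $y^N$ is therefore the residue of $f(s)^{-N-1}$ at $s=0$. For $\alpha\ne\beta$, the substitution $x=e^{(\alpha-\beta)s}-1$ turns this residue into

$$(\alpha-\beta)^N\,[x^N]\,(1+x)^{-1-(N+1)\beta/(\alpha-\beta)}=\frac{(-1)^N}{N!}\prod_{j=1}^N\big(j\alpha+(N+1-j)\beta\big).$$

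The case $\alpha=\beta$ follows by continuity. This inversion is known from the enumeration of labelled trees by descents (Gessel and Seo, 2006; Drake, 2008).

The factors with indices $j$ and $N+1-j$ have product $j(N+1-j)(\lambda^2+c_{N,j}z)$. For odd $N$, the middle factor is $(N+1)\lambda/2$. Hence

$$q'(y)=\sum_{N\ge0}(N+1)(-y)^N\sum_{0\le i\le N/2}e_i(c_{N,1},\dots,c_{N,\lfloor N/2\rfloor})\,z^i\lambda^{N-2i}.$$

The inner sum has nonnegative terms and is at most $(N+1)^N\max(|\alpha|,|\beta|)^N/N!$. So for small $z,\lambda\ge0$ the series converges absolutely and uniformly on $[0,1]$. Insert it in (8), and use

$$(N+1)\int_0^{\pi/2}\sin^{N+1}\theta\,d\theta=\frac{\sqrt\pi\ \Gamma(\frac N2+1)}{\Gamma(\frac{N+1}2)}.\tag{13}$$

The coefficient of $z^{k-1}(-\lambda)^r$ on the left side of (8) is $E\binom{S_k}r$. This proves the general formula.

For $r=1$, the symmetric polynomial is the full product $\prod_jc_{2k-1,j}=4^{k-1}(k-1)!^2\,k/(2k-1)!$. Multiplying it by (13) gives $\pi k/2$. For $r=2$, the symmetric polynomial is $\prod_jc_{2k,j}\cdot\sum_j1/c_{2k,j}$. Here the product equals $(2k-1)!!/(2k)!!$, which is the reciprocal of (13). ∎

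The *RIG-Upper Degree test* chooses $k$ so that (2) is negligible, and rejects randomness when $S_{n,k}$ falls in a tail of the law of $S_k$. For large $k$, one may use the normal limit of Theorem 2.4 with the exact mean and variance from Theorem 3.2.

### 3.2 RIG-Maximum Degree Test

The second test uses only $\Delta_n$. The events $\{\Delta_n<n-k\}$ and $\{S_{n,k}=0\}$ coincide. With $p_k=P(S_k=0)$, Theorem 2.3 therefore gives

$$|P(\Delta_n<n-k)-p_k|\le\varepsilon_{n,k}.\tag{14}$$

**Theorem 3.3.** *The series $\Phi(z)=\sum_{k\ge1}p_kz^{k-1}$ is given by (8) with $\lambda=1$. Its first coefficients are*

$$p_1=\frac13,\qquad p_2=\frac{119}{225}-\frac{2\pi}{15},\qquad p_3=\frac{1382273}{1157625}-\frac{4262\pi}{11025}+\frac{16\mathbf G-4\pi\log2}{105},$$

*where $\mathbf G$ is Catalan's constant. Let $z_0\approx3.0448$ be the unique solution in $(1/4,\infty)$ of*

$$\sqrt{4z-1}\,\log z=2\pi-2\arctan\sqrt{4z-1},$$

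*and put*

$$C=\frac{4z_0-1}{2\sqrt{z_0}\,(2+\log z_0)}\approx1.029.$$

*Then*

$$p_k=Cz_0^{-k}\Big(1+O\Big(\frac{\log k}k\Big)\Big).\tag{15}$$

*The same estimate holds for $P(\Delta_n<n-k)$, uniformly for $2\le k\le n/9$.*

*Proof.* The first assertion is a case of Theorem 3.1, and the coefficients are evaluated in the Appendix. To prove (15), set $\lambda=1$. Let $\Omega$ be the set of complex $z$ for which (6) has a nowhere vanishing solution on $[0,1]$. By analytic dependence on parameters, $\Omega$ is open and the integral in (8) is analytic on it. We denote this integral by $\Phi$ throughout $\Omega$.

*Step 1: real $z$.* For $0\le z\le1/4$, the roots $\alpha,\beta$ are nonnegative. Then $f'>0$ on $[0,\infty)$ and $f$ is unbounded, so $z\in\Omega$ by (7).

For $z>1/4$, put $\omega=\sqrt{4z-1}$, so that $f(s)=2e^{s/2}\sin(\omega s/2)/\omega$. The first positive zero of $f'$ is $s_*(z)=2(\pi-\arctan\omega)/\omega$. There $f$ takes the value

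$$H(z)=z^{-1/2}\exp\frac{\pi-\arctan\omega}{\omega}.$$

This function decreases strictly from $\infty$ to $0$, and the equation for $z_0$ says that $H(z_0)=1$. By (7), $[0,z_0)\subset\Omega$. At $z=z_0$, the solution $w$ is positive on $[0,1)$. Differentiating $\log H$ gives

$$H'(z_0)=-\frac{2+\log z_0}{4z_0-1}.\tag{16}$$

*Step 2: the rest of the closed disc.* Let $r=|z|\le z_0$ with $z\ne r$. Write $w_z$ and $w_r$ for the corresponding solutions. Then

$$(\operatorname{Re}w_z-w_r)'=y\Big(\frac r{w_r}-\operatorname{Re}\frac z{w_z}\Big).$$

The right side is positive for small $y>0$, because $\operatorname{Re}z<r$. It remains positive as long as $\operatorname{Re}w_z>w_r>0$. So $\operatorname{Re}w_z-w_r$ is strictly increasing on $[0,1)$. Hence $w_z$ stays away from zero and extends to $y=1$. Thus $\Omega$ contains every point of the disc $|z|\le z_0$ except $z_0$.

*Step 3: the singularity.* At $z=z_0$ we have $f''(s_*)=-z_0\ne0$. Near $(s_*(z_0),z_0)$ there is therefore a local coordinate $\xi=\xi(s,z)$, holomorphic in both variables, such that

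$$f=H(z)-\xi^2,\qquad f'=\xi\,h(\xi,z),\qquad h(0,z_0)=\sqrt{2z_0},$$

with $h$ holomorphic. Fix a small $\eta>0$ and put $\delta=H(z)-1$. Consider $z$ near $z_0$ with $\delta\ne0$ and $|\arg\delta|\le3\pi/4$.

For $y=1-x$ with $0\le x\le\eta$, take $\xi=\sqrt{\delta+x}$ on the principal branch. Then $\xi h(\xi,z)$, as a function of $y$, is a nonvanishing solution of the differential equation in (6). It agrees with $w_z$ at $y=1-\eta$ for real $z<z_0$, and hence for all $z$ near $z_0$ by analyticity. So the values of $z$ under consideration lie in $\Omega$.

On this range, $q=(H(z)-\xi^2)/(\xi h(\xi,z))$. This is $a(z)/\xi$ plus a holomorphic function of $(\xi,z)$, where $a(z)=H(z)/h(0,z)$. Since $d\xi/dy=-1/(2\xi)$,

$$q'(1-x)=\frac{a(z)}{2(\delta+x)^{3/2}}+O\big(|\delta+x|^{-1/2}\big).$$

We also have $y/\sqrt{1-y^2}=(2x)^{-1/2}(1+O(x))$, and $|\delta+x|$ is comparable to $|\delta|+x$. The range $y\le1-\eta$ contributes $O(1)$ to (8). Therefore

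$$\Phi(z)=\frac{a(z)}{2\sqrt2}\int_0^\infty\frac{dx}{x^{1/2}(\delta+x)^{3/2}}+O\Big(1+\int_0^\eta\frac{dx}{x^{1/2}(|\delta|+x)^{1/2}}\Big).$$

The first integral equals $2/\delta$, and $a(z_0)=1/\sqrt{2z_0}$. Together with (16), this gives

$$\Phi(z)=\frac C{z_0-z}+O\Big(\log\frac1{|z_0-z|}\Big).\tag{17}$$

*Step 4: the coefficients.* By Steps 2 and 3 and compactness, there is an $\epsilon>0$ such that $\Phi$ is analytic on

$$\{z:\ |z|<z_0+\epsilon,\ z\ne z_0,\ |\arg(z-z_0)|>\pi/3\}.$$

We apply the transfer theorem of Flajolet and Odlyzko (1990). It states that a function which is analytic on such a domain, and is $O(\log(1/|z_0-z|))$ there as $z\to z_0$, has $k$th Taylor coefficient $O(z_0^{-k}k^{-1}\log k)$. Applied to $\Phi(z)-C/(z_0-z)$, it gives (15).

Finally, $J(1/9)>0.163$ and $(\log z_0)/9<0.124$. By (3), $\varepsilon_{n,k}\,z_0^k=O(e^{-n/30})$ for $k\le n/9$. The last assertion now follows from (14). ∎

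The *RIG-Maximum Degree test* rejects randomness when $\Delta_n<n-k$.

**Algorithm 1 (RIG-Maximum Degree Test).**

1. Form the intervals $I_1,\dots,I_n$ and sort their endpoints.
2. For each interval $[a,b]$, add the number of right endpoints below $a$ to the number of left endpoints above $b$.
3. Reject randomness if all these sums are at least $k$.

For $k=3$ we have $p_3\approx0.03622$, and (2) gives $\varepsilon_{30,3}<10^{-4}$. The rule "reject if every interval misses at least three others" therefore has size between $3.61\%$ and $3.64\%$ for every $n\ge30$. It is also consistent against positive autoregression.

**Theorem 3.4.** *Suppose the observations form a stationary Gaussian AR(1) process with coefficient $0<\rho<1$. Then, for every fixed $k$, the test rejects with probability tending to one.*

*Proof.* Standardize the process and put $c=\sqrt{\log n}$. We have $P(|Y_2-Y_1|\ge2c)\le2n^{-1/(1-\rho)}=o(1/n)$. So, with probability tending to one, no interval contains $[-c,c]$.

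Select every $\lceil\log^2n\rceil$th pair of observations. Write each selected pair after the first in terms of the preceding selected observation and the later innovations. Replace that preceding observation by a fresh standard normal variable. The modified pairs are independent and have the original law. With probability tending to one, no coordinate has changed by more than $1$.

Each modified pair lies in $(c+1,c+2)^2$ with probability $n^{-1/(1+\rho)+o(1)}$. Hence the number of intervals lying above $c$ tends to infinity in probability, and so does the number lying below $-c$. An interval that does not contain $[-c,c]$ misses all members of one of these two families. ∎

## 4 Numerical Studies

We first illustrate the quantities involved, and then compare Theorem 3.3 with exact counts.

**Example 4.1.** Gehlot and Laha (2025, Example 4.1) consider the intervals

$$[13,73],\ [78,89],\ [21,51],\ [8,95],\ [80,85],\ [39,43],\ [15,33],\ [1,11],\ [31,87],\ [19,36].$$

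Three of them are low, so $M_{10}=3$. The interval $[8,95]$ has co-degree $0$, the interval $[31,87]$ has co-degree $1$, and all others have co-degree at least $3$. Thus $(S_{10,1},S_{10,2},S_{10,3})=(1,2,2)$, and Algorithm 1 does not reject. In the coupling of Theorem 2.3, these three counts never change again.

The probabilities $P(\Delta_n\le d)$ for $d\le2$ can be counted directly. A pairing splits into connected components, ordered from left to right. When all degrees are at most $2$, each component is a path or a triangle. The numbers of such components with $1,2,3,4,5,\dots$ intervals are $1,2,10,4,4,\dots$. For $d=0$ only the first type is allowed, and for $d=1$ only the first two. Summing over sequences of components and dividing by $(2n-1)!!$ gives Table 1.

**Table 1.** Exact values of $P(\Delta_n<n-k)$, their limit, the tail formula and the Poisson prediction.

| $k$ | $n=k+1$ | $n=k+2$ | $n=k+3$ | $p_k$ | $Cz_0^{-k}$ | $e^{-\pi k/2}$ |
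|---|---|---|---|---|---|---|
| 1 | $1/3$ | $5/15$ | $35/105\approx0.3333$ | 0.3333 | 0.3379 | 0.2079 |
| 2 | $1/15$ | $11/105$ | $103/945\approx0.1090$ | 0.1100 | 0.1110 | 0.0432 |
| 3 | $1/105$ | $21/945$ | $343/10395\approx0.0330$ | 0.0362 | 0.0364 | 0.0090 |

The tail formula is within $1.5\%$ of $p_k$ in all three rows. The Poisson prediction is too small by a factor of four at $k=3$, and by (15) this factor grows exponentially in $k$.

## 5 Conclusion

The flat part of Scheinerman's degree law contains a transition that the law itself does not show. Above degree $3n/4$, the degree counts follow one joint distribution for all sample sizes, up to an exponentially small error. Once lower degrees are included, this fails. The counts in the upper range have an explicit generating function, which extends the theorem of Justicz, Scheinerman and Winkler to the whole limit law of the maximum degree.

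These results do not give the null distribution of the statistic of Gehlot and Laha, which also uses the lower degrees. Two further questions remain open. Table 1 suggests that $P(\Delta_n<n-k)\le p_k$ for every $n$, which would make Algorithm 1 conservative at all sample sizes. The range $k\le n/9$ in Theorem 3.3 comes from a crude error bound, and we have not determined the largest range in which the tail formula holds.

## Appendix: Values of $p_1$, $p_2$ and $p_3$

Put $\lambda=1$ and $\ell=\log(1+y)$. Substituting $w=1+y-b_1z-b_2z^2+O(z^3)$ in (6) gives $b_1'=y/(1+y)$ and $b_2'=yb_1/(1+y)^2$. Hence

$$b_1=y-\ell,\qquad b_2=y-2\ell-\frac{\ell^2}2+\frac{2y-\ell}{1+y}.$$

The coefficients of $1$, $z$ and $z^2$ in $q'$ are then

$$\frac1{(1+y)^2},\qquad\frac{y-(1-y)\ell}{(1+y)^3},\qquad\frac{3y-y^2-(3+y-3y^2)\ell+\frac12(1-4y+y^2)\ell^2}{(1+y)^4}.$$

Substitute $y=(1-t^2)/(1+t^2)$ in (8), so that $\ell=\log\frac2{1+t^2}$. We obtain

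$$p_1=\frac12\int_0^1(1-t^2)\,dt,\qquad p_2=\frac14\int_0^1(1-t^2)(1-t^2-2t^2\ell)\,dt,$$

$$p_3=\frac18\int_0^1(1-t^2)\big[2+2t^2-4t^4-(1+12t^2-t^4)\ell-(1-3t^4)\ell^2\big]\,dt.$$

For $i\ge1$, integration by parts gives

$$\int_0^1t^{2j}\ell^i\,dt=\frac{2i}{2j+1}\int_0^1\frac{t^{2j+2}\,\ell^{i-1}}{1+t^2}\,dt.$$

Polynomial division then reduces everything to rational numbers and the two classical integrals

$$\int_0^1\frac{dt}{1+t^2}=\frac\pi4,\qquad\int_0^1\frac{\ell\,dt}{1+t^2}=\mathbf G-\frac\pi4\log2.$$

This gives the values stated in Theorem 3.3.
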